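\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\Ldim}{\operatorname{Ldim}}

\title{Reaching Goals from Scratch\\ at the Cost of Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goal-conditioned supervised learning (GCSL) trains an agent to imitate its own trajectories, relabeled with the goals they happened to reach. These are not the goals it was asked for, and existing guarantees close the gap by assuming coverage, near-linearity or low rank. We show that none of this is needed in invertible environments, where each goal is reached by one action sequence. A pigeonhole rule for executing a policy makes every episode either reach its goal or expose a mistake of the supervised learner. Any online learner that makes $M$ mistakes when imitating an expert thus yields an agent that fails at most $M$ times with no expert, for adversarial goals and any horizon. In continuous spaces the Borsuk--Ulam theorem replaces counting, and gives a dimension-free reduction for all bi-Lipschitz systems with optimal dependence on the condition number. If the learner predicts outcomes, a polynomial-time reduction also covers smooth controllable systems that are not invertible. We show that iteration is necessary, that the counting condition is sharp, and that without invertibility GCSL contains Q-learning as a special case and diverges on a one-dimensional integrator.
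\end{abstract}

\section{Introduction}

Imitation learning costs no more than supervised learning. An online learner that watches an expert from a policy class $\Pi$ need only mispredict $\log_2|\Pi|$ trajectories, however long the horizon and however large the state space. Reinforcement learning (RL) has no such guarantee: even a small class can hide the one successful trajectory among exponentially many.

GCSL \citep{ghosh} tries to obtain the benefits of imitation without the expert. The agent attempts a goal, records where it ended up, and imitates its own actions as a demonstration for that outcome. The difficulty is that these demonstrations concern the goals the agent \emph{reached}, while it is judged on the goals it was \emph{given}. The performance bound of \citet{ghosh} assumes that the learned policy is accurate at every state and goal, which sets this difficulty aside. \citet{leibovich} isolate it by studying invertible systems under an arbitrary shift in goals, and prove convergence for systems that are close to linear. The basic question remains: can iterated supervised learning reach arbitrary goals at the cost of supervised learning alone?

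In this paper, we answer yes for invertible environments, with no restriction on the learner or its policy class. Suppose the current policy fails on a goal $g$ and reaches $y$ instead. Either it would have acted differently for $y$, in which case the relabeled trajectory is a supervised mistake, or it spends one trajectory on two goals. In the second case some other trajectory is spent on no goal at all, and that trajectory is a supervised mistake \emph{wherever it leads}. The agent can find it step by step, without knowing the dynamics. It can therefore always arrange to \emph{succeed or be surprised}, and a good learner is rarely surprised.

The main contribution is this reduction, in a discrete and a continuous form. With discrete actions it is lossless: failures from scratch are at most the learner's mistakes with an expert (Theorem~\ref{thm:main}, Corollary~\ref{cor:discrete}). With continuous actions it loses a factor of order $\kappa^2$ for $\kappa$-bi-Lipschitz systems, in any dimension, and this factor is optimal (Theorem~\ref{thm:borsuk}). Both forms give regret proportional to $\log|\Pi|$ that does not grow with the number of episodes, even under noise. To our knowledge, these are the first guarantees for hindsight learning with arbitrary policy classes and arbitrary goals that involve no coverage, rank or eluder-type quantity. We also show where the principle ends. When a goal can be reached in several ways, predicting outcomes still works for smooth systems (Theorem~\ref{thm:smooth}), but imitating actions can be exactly as unstable as temporal difference learning (Theorem~\ref{thm:td}).

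\section{Preliminaries}

\textbf{Goal reaching.} In each episode an adversary, who may use the whole history, picks a start state $s_0$ and a goal $g\in\gG$. The agent takes actions $a_t\in\gA_t$ for $t=0,\dots,T-1$ and observes the trajectory $\tau=(s_0,a_0,\dots,s_T)$. The final state determines an \emph{outcome} $y\in\gG$, and the episode is a \emph{failure} if $y\ne g$. A policy chooses an action $\pi(s,g,h)$ from the state, goal and remaining horizon. It is \emph{perfect} if it never fails. If goals are drawn from any fixed distribution, a bound of $M$ failures gives average success probability at least $1-M/K$ over $K$ episodes.

\textbf{Invertible environments.} A deterministic environment is \emph{invertible} if, from each start state, the map from action sequences to outcomes is a bijection onto $\gG$. It is \emph{redundant} if some goal can be reached in several ways. Invertible examples include controllable single-input linear systems with $T$ equal to the state dimension, nonlinear shift registers whose input acts bijectively, and rearranging $T$ objects by choosing at each step which remaining object to put in the next position. Since start states are adversarial, our results also apply when only the last few steps of a longer episode are invertible. Invertibility does not make exploration easy. Random actions reach a given goal with probability $1/|\gG|$, which is exponentially small in $T$, and the goals of interest may be a tiny part of $\gG$.

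\textbf{Online imitation.} We say that $\pi$ \emph{reproduces $\tau$ for $g$} if $\pi(s_t,g,T-t)=a_t$ for all $t<T$. A deterministic online learner posts a policy $\pi_k$ in round $k$ and is then shown a pair $(\tau_k,y_k)$. It makes a \emph{mistake} if $\pi_k$ does not reproduce $\tau_k$ for $y_k$. It has \emph{mistake bound} $M$ for an expert $\pi^*$ if it makes at most $M$ mistakes on every sequence of demonstrations by $\pi^*$. The Littlestone dimension $\Ldim(\Pi)\le\log_2|\Pi|$ is the largest depth of a complete binary tree, with inputs $(s,g,h)$ on its nodes and two distinct actions on the edges leaving each node, in which every branch agrees with some $\pi\in\Pi$ \citep{littlestone,daniely}. Throughout, $\|\cdot\|$ is the Euclidean norm.

\section{Turning Failures into Supervised Mistakes}

This section changes one part of GCSL, namely how the current policy is executed. We begin with finite actions and feedback policies, and then turn to continuous actions.

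\subsection{GCSL with Pigeonhole Rollouts}

Let $N_t=\prod_{j=t}^{T-1}|\gA_j|$ be the number of ways to finish an episode from step $t$, with $N_T=1$. During an episode, Algorithm~\ref{alg} tracks the set $C$ of goals for which the policy would have taken all the actions so far. The policy splits $C$ among the available actions. The agent follows the policy as long as the action chosen for $g$ receives no more goals than it has continuations. If that action is oversubscribed, another is undersubscribed, and from then on the agent takes the least subscribed action.

\begin{algorithm}[t]
\caption{GCSL with pigeonhole rollouts}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
  \State Receive $\pi_k$ from the learner and $(s_0,g)$ from the adversary. Set $C\gets\gG$.
  \For{$t=0,\dots,T-1$}
    \State $C^a\gets\{g'\in C:\pi_k(s_t,g',T-t)=a\}$ for each $a\in\gA_t$
    \State $a_t\gets\pi_k(s_t,g,T-t)$
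    \If{$g\notin C$ or $|C^{a_t}|>N_{t+1}$}
      \State $a_t\gets\arg\min_a|C^a|$
    \EndIf
    \State Execute $a_t$, observe $s_{t+1}$, and set $C\gets C^{a_t}$.
  \EndFor
  \State Give the learner the trajectory, labeled with its outcome $y$.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm uses no value function, model or exploration noise, and it evaluates the policy only at states it visits. It does need up to $T|\gG|$ policy evaluations per episode, so its guarantee concerns interaction and not computation.

\subsection{Theoretical Analysis}

Our main result requires only that there be no more goals than action sequences.

\begin{theorem}\label{thm:main}
Suppose $|\gG|\le N_0$. For any learner and any transitions, including stochastic or adversarial ones, every episode of Algorithm~\ref{alg} has the following property: $\pi_k$ reproduces the trajectory for no goal other than the commanded one. In particular, every failure is a mistake of the learner on the relabeled trajectory.
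\end{theorem}

The proof is in Appendix~\ref{app:main}. The theorem bounds the RL objective by the online imitation loss, episode by episode, with no correction term. In an invertible environment each relabeled trajectory is exactly the expert's demonstration for its outcome, so guarantees for imitation transfer unchanged.

\begin{corollary}\label{cor:discrete}
Algorithm~\ref{alg} has the following guarantees over any number of episodes.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item In an invertible environment, a learner with mistake bound $M$ for a perfect policy gives at most $M$ failures. If $\Pi$ contains a perfect policy, there is a learner that gives at most $\Ldim(\Pi)$ failures. In general no deterministic agent can improve this bound.
\item In any environment with $|\gG|\le N_0$, weighted majority gives at most $2.41\,(Z+\log_2|\Pi|)$ failures, where $Z$ is the number of relabeled trajectories that the best $\pi\in\Pi$ does not reproduce.
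\item Let the environment be invertible and let $\Pi$ contain a perfect policy. Suppose the agent sees only a report of the outcome, which is correct with conditional probability at least $\frac12+\gamma$, for a known $\gamma\in(0,\frac12)$, and is arbitrary otherwise. Then there is a learner that gives at most $\gamma^{-2}\ln|\Pi|$ failures in expectation.
\end{enumerate}
\end{corollary}

Only a policy is assumed to be realizable here. The bounds have no separate dependence on the horizon or on the numbers of states, actions and goals. The proof is in Appendix~\ref{app:discrete}.

\subsection{Continuous Actions}

Now let $a\in\R^n$ be the whole action sequence, chosen at the start of the episode, and let the outcome be $y=f(a)+\xi\in\R^d$ with mean-zero noise $\xi$. The endpoint map $f$, the policies and the predictors below may all depend on the start state, which we omit from the notation. We measure performance by $\|f(a)-g\|^2$. If $f$ is onto and $\E\|\xi\|^2$ does not depend on $a$, this is the regret in expected squared distance against the best action sequence.

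Counting has no direct analogue here, but topology supplies one. We apply it to a predictor $\hat f$ of the outcome, which can be obtained by running invertible policies backward. A continuous $\hat f$ either attains $g$ or nearly identifies two distant actions, and an invertible system does not do the latter.

\begin{theorem}\label{thm:borsuk}
Let $n=d$. Given $m>0$, a goal $g$ and any continuous $\hat f:\R^d\to\R^d$, there is a distribution $\mu$ on at most three actions with the following property. For every $f$ with $m\|a-b\|\le\|f(a)-f(b)\|\le L\|a-b\|$ for all $a,b$, and with $\kappa=L/m$,
\begin{equation}\label{eq:borsuk}
\E_{a\sim\mu}\|f(a)-g\|^2\le 57\kappa^2\,\E_{a\sim\mu}\|\hat f(a)-f(a)\|^2 .
\end{equation}
The order $\kappa^2$ is optimal. For $\kappa\ge6$ and $d\ge16\ln\kappa$, there are $m,g,\hat f$ for which no $\mu$ with finite second moment achieves the factor $\kappa^2/110$.
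\end{theorem}

The proof is in Appendix~\ref{app:borsuk}. It needs no differentiability, monotonicity or knowledge of the orientation of $f$. To read \eqref{eq:borsuk} as a statement about imitation, let the learner post a distribution $w$ on finitely many policies $\pi:\R^d\to\R^d$, each a bijection with $L$-Lipschitz inverse, and set $\hat f=\E_{\pi\sim w}\pi^{-1}$. Without noise, $\|\pi^{-1}(a)-y\|\le L\|a-\pi(y)\|$, so Jensen's inequality gives
\[
\E\|y-g\|^2\le57\kappa^2L^2\;\E\,\E_{\pi\sim w}\|\pi(y)-a\|^2 .
\]
The expectation on the right is the GCSL regression loss on the relabeled episode.

We do not have an efficient way to find $\mu$. For smooth systems, local search can replace the topological step, and invertibility can be dropped.

\begin{theorem}\label{thm:smooth}
Let $n\ge d$. Suppose that $Df$ is $\beta$-Lipschitz in operator norm and that $m\le\|Df(a)^\top v\|\le L$ for all $a$ and all unit $v\in\R^d$. Let $\hat f$ be any map with $\|\hat f(0)-g\|\le\bar r$, let $0<\epsilon\le1$, and put $\kappa=L/m$ and $\Lambda=8n\max\{\kappa^2,\beta\bar r/m^2\}$. Given $m,L,\beta$, one can use $O(n\Lambda\ln(2+\bar r/\epsilon))$ evaluations of $\hat f$ to find a distribution $\mu$ with
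\[
\E_{a\sim\mu}\|f(a)-g\|^2\le2\epsilon^2+24n\Lambda^2\,\E_{a\sim\mu}\|\hat f(a)-f(a)\|^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. Summed over episodes, both theorems turn the estimation error of an online regression algorithm into a regret bound. For finite classes this gives the following (proof in Appendix~\ref{app:regret}).

\begin{corollary}\label{cor:regret}
Let $\gF$ be a finite class of continuous maps containing $f$, for example $\{\pi^{-1}:\pi\in\Pi\}$. Suppose that, given the past and the action, $\E e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, and that every member of $\gF$ is within $B$ of $f$ at the actions played. Put $V=(4\sigma^2+B^2)\ln|\gF|$. Over any number of episodes, exponential weights achieves
\[
\E\sum_k\|f(a_k)-g_k\|^2\le
\begin{cases}152\,\kappa^2V&\text{in the setting of Theorem~\ref{thm:borsuk},}\\
64\,n\Lambda^2V+4&\text{in the setting of Theorem~\ref{thm:smooth}.}\end{cases}
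\]
\end{corollary}

In the first case, one can take $B=6\kappa$ if every $f'\in\gF$ is $L$-Lipschitz and satisfies $\|f'(0)-g_k\|\le1$, because all actions played then have norm at most $2/m$.

\section{Related Work}

Hindsight relabeling goes back to \citet{kaelbling} and \citet{her}. \citet{jordan} already observed that learning an inverse from one's own actions is not goal-directed and is troubled by many-to-one systems. Analyses of GCSL and related methods assume coverage \citep{brandfonbrener}, study exact updates in tabular problems \citep{strupl}, or show that averaging over goals can cause bias \citep{eysenbach}.

Two works are closest to ours. \citet{leibovich} consider bijective endpoint maps and show that iterated linear regression brings the mean outcome near the mean goal if the map is nearly linear. In one dimension, its slopes must lie within a factor of two. We assume a successful online learner in place of near-linearity, allow any distortion, and bound the error on the individual goals. \citet{misra} study adversarial goals with noisy hindsight labels. They show that regret must grow with the number of actions in general, and obtain regret of order $\sqrt K$ for low-rank label distributions with known features. In their protocol, Corollary~\ref{cor:discrete}(c) gives constant regret for a family of label distributions of full, exponentially large rank.

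Our reductions follow DAgger \citep{ross} in treating the learner as a black box, but use no expert. Inequality~\eqref{eq:borsuk} is a bound of the type formalized by the decision-estimation coefficient \citep{foster}. The idea that a hypothesis is either usable or refuted by a few queries comes from exact learning \citep{hegedus,hellerstein}, and the pigeonhole and Borsuk--Ulam principles are standard sources of total search problems \citep{papadimitriou}. What is new is that they remove the need for coverage in goal reaching, and that the pigeonhole search fits inside a single episode of an unknown environment. Theorem~\ref{thm:smooth} is close in spirit to \citet{dong}, who use online learning to find local optima of nonlinear bandits.

In adaptive control, self-tuning regulators track references in linear systems without identifying them \citep{astrom,goodwin}, and Theorem~\ref{thm:greedy} below rests on a similar mechanism. Unfalsified control scores invertible controllers by running them backward on observed data \citep{safonov}. For general nonlinear systems and costs, \citet{wang} obtain logarithmic regret under an identifiability condition. Our goal-reaching bounds need no such condition.

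\section{Analysis of the Original Algorithm and the Assumptions}

We now return to GCSL as originally implemented, with greedy data collection, and ask three questions:
\begin{enumerate}[itemsep=0pt]
\item When does the unmodified algorithm have a similar guarantee?
\item Are the modified rollouts, the iteration and invertibility all necessary?
\item Is imitation still more stable than value-based learning under redundancy?
\end{enumerate}

\subsection{Policies that Separate Goals}

If a policy never reproduces one trajectory for two goals, greedy execution already has the property in Theorem~\ref{thm:main}. This observation has an efficient continuous version. Call a policy \emph{$m$-separating} if, along every sequence of states and for all $g,g'\in\R^d$,
\[
\sum_{t<T}\|\pi(s_t,g,T-t)-\pi(s_t,g',T-t)\|^2\ge m^2\|g-g'\|^2 .
\]
For example, the $m$-strongly monotone policies with $T=1$ form a convex set of such policies.

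Let $\pi_\theta$ be affine in $\theta$ and $m$-separating for all $\theta$ in a closed convex set $\Theta\subseteq\R^D$. Write $\ell_k(\theta)=\|\Phi_k\theta-b_k\|^2$ for the squared imitation loss on the relabeled tuples of episode $k$, which must include those relabeled with the final outcome. GCSL executes $\pi_{\theta_k}$ greedily, where $\theta_k$ minimizes $\|\theta\|^2+\sum_{j<k}\ell_j(\theta)$ over $\Theta$.

\begin{theorem}\label{thm:greedy}
Suppose $\ell_k(\theta_k)\le B^2$ and $\|\Phi_k\|_F\le X$ for all $k$. In any environment and for any goals,
\[
m^2\sum_{k\le K}\|y_k-g_k\|^2\le\min_{\theta\in\Theta}\Big[\|\theta\|^2+\sum_{k\le K}\ell_k(\theta)\Big]+B^2D\ln\Big(1+\frac{KX^2}{D}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:greedy}. With final-outcome relabeling in an invertible environment, a perfect policy has zero loss on every episode. If the class contains one, GCSL has total squared error $O(D\log K)$ without any exploration.

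\subsection{What Cannot Be Removed}

The next theorem uses binary actions, one start state and one commanded goal. In each part, $\Pi$ consists of one policy per environment in a known family, and that policy reaches every reachable goal. Each lower bound holds in some member of the family.

\begin{theorem}\label{thm:lower}
Let $T\ge2$ and $N=2^T$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is a family of $N-1$ invertible environments in which any agent that always runs a member of $\Pi$ on the commanded goal fails at least $(N-2)/2$ times in expectation over $N$ episodes.
\item For $1\le b<N-1$, there is a family of invertible environments with $\log_2|\Pi|\le(b+1)T$ in which any agent that collects $K$ episodes in $b$ non-adaptive batches then reaches the goal with probability at most $(K+1)(b+1)/(N-b-1)$.
\item There are two families of $N$ deterministic environments in which any agent fails at least $(N-1)/2$ times in expectation over $N$ episodes, although the commanded goal is reachable. In the first, distinct action sequences have distinct outcomes and $|\gG|=N+1$. In the second, every goal is reached by one or two action sequences.
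\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) applies to maximum likelihood within $\Pi$, to posterior sampling and to optimism, whereas Algorithm~\ref{alg} fails at most $T$ times on that family. Part (b) gives a formal counterpart to the fixed-data ablation of \citet{ghosh}: too few iterations cost exponentially many episodes. Part (c) shows that one extra goal, or a second way to reach goals, can make the discrete problem exponentially hard.

\subsection{Redundancy Brings Back Bootstrapping}

When a goal can be reached in several ways, the label attached to it depends on the policy that collected the data. The regression targets then move with the parameters, as they do in temporal difference learning. This correspondence can be made exact.

\begin{theorem}\label{thm:td}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For any MDP with finitely many actions and any differentiable model $Q_\theta$, there are a deterministic goal-reaching environment and a $1$-separating policy class $\pi_\theta$ with the following property. Start states are transitions of the MDP, and a gradient step of GCSL on one episode equals the Q-learning update on that transition. If $Q_\theta$ is linear in $\theta$, then $\pi_\theta$ is affine in $\theta$.
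\item Consider $s_{t+1}=s_t+a_t$ on $\R$, with $s_0=0$ and $T=2$. There is a one-parameter affine class of $1$-separating policies, perfect at $\theta=0$, on which GCSL diverges. With exact least squares on the full replay buffer, from any $\theta_1\ne0$ and for any goals, $|y_k-g_k|$ grows like $k^{1/9}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:td}. By part (a), divergence examples for Q-learning, such as that of \citet{baird}, are also divergence examples for GCSL. Part (b) involves no noise and no exploration problem, and its class contains a perfect policy. The only cause is that the system has more action coordinates than goal coordinates.

\section{Discussion and Future Work}

We showed that in invertible environments an agent can make every failure count as a supervised mistake, so that learning from scratch needs no more failures than imitation needs mistakes. The shift from reached goals to commanded goals is therefore not an obstacle in itself. Redundancy is one: it can make discrete problems exponentially hard and makes self-imitation a form of bootstrapping, although smooth redundant systems remain easy for a learner that predicts outcomes.

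The results have limits. Invertibility is a strong assumption, and the two general reductions are not computationally efficient. Theorems~\ref{thm:borsuk} and~\ref{thm:smooth} choose the action sequence at the start of the episode. A version of Algorithm~\ref{alg} for arbitrary continuous feedback policies is open, as is the design of expressive architectures that separate goals by construction.

\appendix
\section{Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $C_t$ be the set $C$ after $t$ actions. By construction, $C_T$ is the set of goals for which $\pi_k$ reproduces the trajectory. We show by induction that
\begin{equation}\label{eq:inv}
\big(g\in C_t\text{ and }|C_t|\le N_t\big)\qquad\text{or}\qquad|C_t|<N_t .
\end{equation}
The first alternative holds at $t=0$. At step $t$, the sets $C^a$ partition $C_t$ into $|\gA_t|$ cells, and $N_t=|\gA_t|N_{t+1}$. There are three cases.
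\begin{itemize}[itemsep=0pt]
\item If $g\in C_t$ and its cell has at most $N_{t+1}$ elements, the agent selects that cell. The first alternative holds at $t+1$.
\item If $g\in C_t$ and its cell has more than $N_{t+1}$ elements, then, since $|C_t|\le N_t$, the smallest cell has fewer than $N_{t+1}$. The agent selects it, and the second alternative holds.
\item If $g\notin C_t$, then $|C_t|<N_t$. Again the smallest cell has fewer than $N_{t+1}$ elements, and the agent selects it.
\end{itemize}
No case depends on which state comes next. At $t=T$, \eqref{eq:inv} says that $C_T$ is $\{g\}$ or empty. So if $y\ne g$, then $y\notin C_T$, which is a mistake. \qed

\subsection{Proof of Corollary~\ref{cor:discrete}}\label{app:discrete}

(a) Let $\pi^*$ be perfect and let $\tau$ have outcome $y$. Run from the same start with goal $y$, the policy $\pi^*$ also reaches $y$. By invertibility it takes the same actions, so $\tau$ is its demonstration for $y$. The learner therefore sees only demonstrations by $\pi^*$ and makes at most $M$ mistakes. Theorem~\ref{thm:main} bounds the failures.

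For the second claim we use the standard optimal algorithm \citep{littlestone,daniely}. Let $U\subseteq\Pi$ be the policies that reproduce all past data. At each input, predict an action for which the members of $U$ choosing it have the largest Littlestone dimension. At most one action can retain dimension $\Ldim(U)$, since two would give a deeper tree. So every mistake lowers $\Ldim(U)$, while $\pi^*$ remains in $U$.

For tightness, let $T=1$, $\gA_0=\gG=\{0,1\}$ and $y=a\oplus c(s_0)$, where $c$ belongs to a binary class $\mathcal C$. The policies $\pi_c(s,g)=g\oplus c(s)$ have Littlestone dimension $\Ldim(\mathcal C)$. Reaching the goal is the same as predicting $c(s_0)$, and following a shattered tree forces any deterministic agent to err $\Ldim(\mathcal C)$ times.

(b) Following \citet{lw}, start with unit weights and let $\pi_k$ be the weighted plurality vote at each input. Halve the weight of each policy that does not reproduce the relabeled trajectory. On a failure, some action in the trajectory differs from the plurality vote for $y$, so it has at most half of the weight. The total weight then falls by a factor of at least $3/4$. After $F$ failures, $2^{-Z}\le(3/4)^F|\Pi|$, and $1/\log_2(4/3)<2.41$.

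(c) Let $c_\pi(\tau)$ be the goal for which $\pi$ reproduces $\tau$ if there is exactly one such goal, and $\bot$ otherwise. A perfect policy has $c_{\pi^*}(\tau)=y$. Use the weighted plurality vote again, now multiplying $w(\pi)$ by $\rho=\sqrt{(1+2\gamma)/(1-2\gamma)}$ whenever $c_\pi(\tau)$ equals the report. If $c_\pi(\tau)=y$, the ratio $w(\pi)/w(\pi^*)$ is unchanged. Otherwise it is multiplied by a factor whose conditional mean is at most
\[
(\tfrac12+\gamma)\rho^{-1}+(\tfrac12-\gamma)\rho=\sqrt{1-4\gamma^2}\le1-2\gamma^2 .
\]
On a failure, the policies with $c_\pi(\tau)\ne y$ carry at least half of the weight, as in (b). Hence $W_k=\sum_\pi w_k(\pi)/w_k(\pi^*)$ satisfies $\E[W_{k+1}\mid\text{past},\tau_k]\le W_k(1-\gamma^2\mathbf 1[y_k\ne g_k])$. Jensen's inequality gives $\E\ln W_{k+1}\le\E\ln W_k-\gamma^2\Pr(y_k\ne g_k)$. Sum over $k$, using $W_1=|\Pi|$ and $W_k\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:borsuk}}\label{app:borsuk}

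We use the Borsuk--Ulam theorem in the following form \citep[Theorem 2.1.1]{matousek}: a continuous map from a closed ball centered at the origin of $\R^d$ to $\R^d$ that is odd on the boundary has a zero.

\textbf{Upper bound.} Write $e(a)=\|\hat f(a)-f(a)\|$, $r=\|\hat f(0)-g\|$ and $R=2r/m$. If $r=0$, play $0$. Otherwise define, for unit vectors $u$,
\[
H(\rho u)=\begin{cases}
\hat f(\rho Ru)-g,&0\le\rho\le1,\\
\hat f(Ru)-(2-\rho)g-(\rho-1)\hat f(0),&1\le\rho\le2,\\
\hat f(Ru)-\hat f(-(\rho-2)Ru),&2\le\rho\le3 .
\end{cases}
\]
This map is continuous on the ball of radius $3$ and odd on its boundary, so it has a zero $\rho u$.

If $\rho\le1$, play $a=\rho Ru$. Then $\hat f(a)=g$, so $\|f(a)-g\|=e(a)$.

If $\rho>1$, let $a=Ru$, and let $b=0$ when $\rho\le2$ and $b=-(\rho-2)Ru$ when $\rho>2$. In both cases
\[
\|a\|,\|b\|\le R,\qquad\|a-b\|\ge R,\qquad\|\hat f(a)-\hat f(b)\|\le r .
\]
Let $\mu$ be uniform on the list $(a,b,0)$. This choice does not depend on $f$. For any admissible $f$,
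\[
2r=mR\le\|f(a)-f(b)\|\le r+e(a)+e(b),
\]
so $r\le e(a)+e(b)$. Each $c$ in the list therefore satisfies
\[
\|f(c)-g\|\le LR+e(0)+r\le3\kappa\,e(a)+3\kappa\,e(b)+e(0).
\]
By Cauchy--Schwarz, $\|f(c)-g\|^2\le(18\kappa^2+1)\cdot3\,\E_\mu e^2\le57\kappa^2\,\E_\mu e^2$.

\textbf{Lower bound.} Let $\delta=3/\kappa\le1/2$ and fix a unit vector $v$. Write points as $\rho(v\cos\theta+\omega\sin\theta)$, with $\theta\in[0,\pi]$ and $\omega\perp v$ a unit vector. Let $\phi$ replace $\theta$ by $\psi(\theta)$, where $\psi$ interpolates linearly between $\psi(0)=0$, $\psi(2\pi/3)=2\pi\delta/3$ and $\psi(\pi)=\pi$. Then $\phi$ is a homeomorphism. Away from the axis and the cone $\theta=2\pi/3$, its singular values are $1$, $\psi'\in\{\delta,3-2\delta\}$ and $\sin\psi/\sin\theta$.

The last ratio also lies in $[\delta,3]$. For $\theta\le2\pi/3$, concavity of sine gives $\delta\sin\theta\le\sin(\delta\theta)\le\theta/2\le\frac32\sin\theta$. For $\theta\ge2\pi/3$, put $t=\pi-\theta$ and $s=3-2\delta$, so that $\sin\psi=\sin(st)$. Concavity gives
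\[
\delta\sin t\le\tfrac{3t}{\pi}\sin\tfrac{2\pi\delta}{3}\le\sin(st)\le3\sin t .
\]
Integrating along generic segments, for $\phi$ and for $\phi^{-1}$, shows that $\phi$ is bi-Lipschitz with $m=\delta$ and $L=3$.

Take $\hat f(a)=\|a\|v$, $g=-v$ and $f=\phi\circ Q$, where $Q$ is a uniformly random rotation. Fix $a$ with $\|a\|=\rho$. A cap $\{u:\langle u,v\rangle\le-1/2\}$ has measure at most $e^{-d/8}\le\delta^2$ \citep[Lemma 2.2]{ball}. Outside an event of that probability, $f(a)$ has norm $\rho$ and makes an angle of at most $2\pi\delta/3\le\pi/3$ with $v$. Hence
\[
\E_Q\|f(a)-g\|^2\ge\tfrac34(1+\rho^2),\qquad
\E_Q\|\hat f(a)-f(a)\|^2\le\big(\tfrac{4\pi^2}{9}+4\big)\delta^2\rho^2\le\frac{76\rho^2}{\kappa^2}.
\]
Since $76/110<3/4$, averaging over $\mu$ shows that some $Q$ violates the inequality with factor $\kappa^2/110$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

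Start at $a=0$ and repeat the following. Let $r=\|\hat f(a)-g\|$. If $r\le\epsilon$, stop and play $a$. Otherwise set
\[
t=\min\Big\{\frac{mr}{2L^2\sqrt n},\frac{m}{2\beta\sqrt n}\Big\},\qquad\Delta=\frac{mt}{4\sqrt n}.
\]
If some signed coordinate vector $u$ has $\|\hat f(a+tu)-g\|\le r-\Delta$, move to $a+tu$. If none does, stop and let $\mu$ be uniform on $a$ and its $2n$ neighbors $a+tu$.

Since $r\le\bar r$ throughout, $\Delta=\min\{r/(8n\kappa^2),\,m^2/(8n\beta)\}\ge r/\Lambda$. Each move thus multiplies $r$ by at most $1-1/\Lambda$, which bounds the number of evaluations. Write $e=\|\hat f-f\|$ as before. If the search stops with $r\le\epsilon$, then $\|f(a)-g\|^2\le2\epsilon^2+2e(a)^2$.

Otherwise, let $z=\hat f(a)-g$. Because $\|Df(a)^\top z\|\ge mr$, some signed coordinate vector $u$ has $\langle z,Df(a)u\rangle\le-mr/\sqrt n$. Taylor's theorem and $\sqrt{r^2+x}\le r+x/(2r)$ give
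\[
\|z+f(a+tu)-f(a)\|\le r-\frac{mt}{\sqrt n}+\frac{L^2t^2}{2r}+\frac{\beta t^2}{2}\le r-2\Delta .
\]
So $\|\hat f(a+tu)-g\|\le r-2\Delta+e(a)+e(a+tu)$. As the search did not move, $e(a)+e(a+tu)\ge\Delta\ge r/\Lambda$. Using $Lt\le r/2$ and $\Lambda\ge8$, every $c$ in the support of $\mu$ satisfies
\[
\|f(c)-g\|\le Lt+r+e(a)\le2\Lambda\big(e(a)+e(a+tu)\big).
\]
Therefore $\|f(c)-g\|^2\le8\Lambda^2(2n+1)\,\E_\mu e^2\le24n\Lambda^2\,\E_\mu e^2$. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}\label{app:regret}

The estimation step is the usual analysis of exponential weights. Let $\eta=1/(4\sigma^2+B^2)$, let $w_k(f')\propto\exp(-\eta\sum_{j<k}\|f'(a_j)-y_j\|^2)$ be a probability distribution on $\gF$, and let $\hat f_k=\E_{f'\sim w_k}f'$. Put $z=f'(a_k)-f(a_k)$. Episode $k$ multiplies $w(f')/w(f)$ by $\exp(-\eta\|z\|^2+2\eta\langle z,\xi_k\rangle)$. Given the past and $a_k$, this factor has mean at most
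\[
\exp\big(-\eta(1-2\eta\sigma^2)\|z\|^2\big)\le\exp(-\eta\|z\|^2/2)\le1-\tfrac38\eta\|z\|^2 .
\]
The last step uses $\eta\|z\|^2\le1$ and $e^{-x}\le1-\frac34x$ on $[0,\frac12]$. For $W_k=1/w_k(f)$, two applications of Jensen's inequality give
\[
\E\ln W_{k+1}\le\E\ln W_k-\tfrac38\eta\,\E\|\hat f_k(a_k)-f(a_k)\|^2 .
\]
Since $W_1=|\gF|$ and $W_k\ge1$, the total expected estimation error is at most $\frac83V$. In each episode, apply Theorem~\ref{thm:borsuk}, or Theorem~\ref{thm:smooth} with $\epsilon=1/k$, and sum. \qed

\subsection{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

Episode $k$ has $a_t=\pi_{\theta_k}(s_t,g_k,T-t)$, so separation gives
\[
\ell_k(\theta_k)\ge\sum_t\|\pi_{\theta_k}(s_t,y_k,T-t)-a_t\|^2\ge m^2\|y_k-g_k\|^2 .
\]
It remains to bound $\sum_k\ell_k(\theta_k)$, which we do as for follow-the-leader \citep{hazan}. Let $L_k(\theta)=\|\theta\|^2+\sum_{j\le k}\ell_j(\theta)$, $A_k=I+\sum_{j\le k}\Phi_j^\top\Phi_j$ and $r_k=\Phi_k\theta_k-b_k$. For $\theta\in\Theta$ and $v=\theta-\theta_k$, optimality of $\theta_k$ gives $L_{k-1}(\theta)\ge L_{k-1}(\theta_k)+v^\top A_{k-1}v$. Adding $\ell_k(\theta)=\|r_k+\Phi_kv\|^2$ and minimizing over $v$ yields
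\[
\min_\Theta L_k\ge\min_\Theta L_{k-1}+\ell_k(\theta_k)-r_k^\top\Phi_kA_k^{-1}\Phi_k^\top r_k .
\]
The subtracted term is at most $B^2\operatorname{tr}(I-A_k^{-1}A_{k-1})\le B^2\ln(\det A_k/\det A_{k-1})$. Sum over $k$ and use $\det A_K\le(1+KX^2/D)^D$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In all the constructions, the state before time $T$ is the string of actions so far, and the outcome is $f(a)$ for $a\in\{0,1\}^T$. An episode is thus one query to $f$. The policy for $f$ spells out a fixed preimage of the goal.

Parts (a) and (c) use one observation. Suppose that only the query $u$ succeeds, that $u$ is uniform among $n\le N$ candidates, and that the answers to the agent's other queries do not depend on $u$. Fix the agent's randomness. Until it queries $u$, it follows a sequence that does not depend on $u$, so it fails at least $(n-1)/2$ times on average.

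(a) For $u\ne0$, let $f_u$ exchange $u$ with the zero string and fix all other strings. Command the goal $0$. Every member of $\Pi$ plays a nonzero string, and each nonzero $a\ne u$ returns $a$. Apply the observation with $n=N-1$.

(b) Let $u_0=0$, and let $u_1,\dots,u_{b+1}$ be uniformly random distinct nonzero strings. Let $f$ be the cycle $u_0\mapsto u_1\mapsto\dots\mapsto u_{b+1}\mapsto u_0$, fixing all other strings. There are at most $N^{b+1}$ such maps, and only $u_{b+1}$ reaches the goal $0$. Count the final attempt as batch $b+1$.

Consider a reference run, limited to the same budget, in which batch $j$ receives the answer $u_{i+1}$ to each query $u_i$ with $i<j$, and every other query is returned unchanged. Its queries in batch $j$ depend only on the agent's randomness and on $u_1,\dots,u_{j-1}$. Given these, each of $u_j,\dots,u_{b+1}$ is uniform on $N-j$ strings. So each query hits one of them with probability at most $(b+1)/(N-b-1)$. If no query does, the real run equals the reference run and the final attempt fails. A union bound over the $K+1$ queries proves the claim.

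(c) Command a special goal $\star$ and let $f_u(u)=\star$. For $a\ne u$, let $f_u(a)=a$ in the first family, with $\gG=\{0,1\}^T\cup\{\star\}$. In the second, let $f_u(a)$ be the first $T-1$ bits of $a$, with $\gG=\{0,1\}^{T-1}\cup\{\star\}$. Apply the observation with $n=N$. \qed

\subsection{Proof of Theorem~\ref{thm:td}}\label{app:td}

(a) Let the MDP have action set $\gA$ and discount $\gamma$. Take $T=1$, start states $x=(s,a,r,s')$, actions $(u,v)\in\R\times\R^{\gA}$ and outcome $y=u-r-\gamma\max_bv_b$. Define
\[
\pi_\theta(x,g)=\big(g+Q_\theta(s,a),\;Q_\theta(s',\cdot)\big),
\]
which is $1$-separating. Executing it gives $y=g+\delta$, where $\delta=Q_\theta(s,a)-r-\gamma\max_bQ_\theta(s',b)$. In particular, it reaches the goal exactly when the Bellman residual vanishes. After relabeling, $\pi_\theta(x,y)-(u,v)=(\delta,0)$. The gradient of $\frac12\|\pi_{\theta'}(x,y)-(u,v)\|^2$ at $\theta'=\theta$ is therefore $\delta\,\nabla Q_\theta(s,a)$, which gives the Q-learning update.

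(b) Let $\pi_\theta(s,g,h)=g-s+c_h\theta$, with $c_1=1$ and $c_2=-4$. These policies are $1$-separating. Executing $\pi_\theta$ gives $s_1=g-4\theta$ and $s_2=g+\theta$, so $y-g=\theta$. Relabeling at all horizons produces the tuples
\[
(s_0,a_0,s_1,1),\qquad(s_1,a_1,s_2,1),\qquad(s_0,a_0,s_2,2),
\]
on which a candidate $\theta'$ has residuals $\theta'$, $\theta'$ and $5\theta-4\theta'$, whatever the goal. With $S_k=\theta_1+\dots+\theta_k$, least squares on the full buffer gives $\theta_{k+1}=20S_k/(18k)$. Hence $S_{k+1}=S_k(1+\frac{10}{9k})$, so $|S_k|$ is of order $k^{10/9}$ and $|\theta_k|$ is of order $k^{1/9}$. A ridge penalty replaces $18k$ by $18k+1$ and leaves this rate unchanged. \qed

\end{document}
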